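\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Non-Stochastic Capacity and the Choice of the Uncertainty Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The non-stochastic capacity of Rangi and Franceschetti depends on an uncertainty function, which measures the overlap between noise sets. We determine how much the choice of this function can gain in the most favorable case. We consider finite, stationary, memoryless channels, functions that obey the product rule and the union bound, and tolerances below the uncertainty of the smallest noise set. On one letter, such functions turn out to be exactly the maxima of measures. If $\nu$ is the induced matching number of the channel, then the supremum of the asymptotic rate over all measures and input subalphabets is $\log\nu$. For a general function, a codebook of length $n$ has at most $2\nu^{2n-1}$ words, so the capacity is at most $2\log\nu$. We construct channels showing that the exponent $2n-1$ is optimal for every $n$, and that the factor two in the capacity is optimal. The construction measures a set of outputs by the dimension of its span. Thus, giving up additivity can nearly double the best rate available with measures, and can never more than double it.
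\end{abstract}

\section{Introduction}
This paper asks how large the capacity of a non-stochastic channel can be made by choosing the way in which uncertainty is measured. A channel can be described without probabilities, by listing the outputs that each input may produce. Shannon's zero-error capacity~\cite{shannon} and Kolmogorov's $\epsilon$-capacity~\cite{kolmogorov} depend on nothing else, since they count codewords whose noise sets are disjoint. Nair~\cite{nair} expressed the zero-error capacity through an information functional of uncertain variables. Once noise sets are permitted to intersect, one must also say how large an intersection is. Lim and Franceschetti~\cite{lim} used Euclidean volume for this purpose.

Rangi and Franceschetti~\cite{rf} replaced volume by an \emph{uncertainty function}, a monotone set function that need not be additive. They bounded the overlap of every pair of codewords, and related the resulting rates to a $\delta$-mutual information. Their capacity formulas are multi-letter. To reduce them to one letter, they introduced a product rule and a union bound for the uncertainty function, together with further conditions on the channel and on the tolerance~\cite[Theorems~11--14]{rf}. Their notion of overlap was later used in the study of privacy~\cite{farokhi}. A different non-probabilistic theory, based on games, has been proposed by Li~\cite{li}.

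The uncertainty function is a free parameter of the theory in~\cite{rf}, and its lack of additivity is what separates it from a probability law. Two questions follow. What single-letter statement do the product rule and the union bound imply by themselves? Can a function that obeys them support a rate that no measure supports?

The closest earlier results concern additive weights. When a measure is fixed, the overlap constraint is a minimum distance constraint of the type studied by Dalai~\cite{dalai2}, and quadratic bounds of the cutoff rate type apply to it~\cite{dalai1}. The idea of fixing the possible transitions and varying their weights appears in the work of Ahlswede, Cai, and Zhang~\cite{acz} and of Bunte, Lapidoth, and Samorodnitsky~\cite{bls}. They showed that the zero-undetected-error capacity tends to the Sperner capacity, a multi-letter quantity, as the noise vanishes. We are not aware of earlier work that optimizes the capacity of~\cite{rf} over the uncertainty function.

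Section II summarizes the results, and Section III gives the definitions. Section IV characterizes the functions that obey the two rules. Section V proves the upper bounds and solves the problem for measures. Section VI constructs the channels that match the general bound. Section VII shows that neither rule can be dropped, and Section VIII lists some open questions.

\section{Contributions}
Our results are for finite alphabets and for the range of tolerances in Definition~\ref{def:code}. They are expressed through the induced matching number $\nu$. This is the largest number of inputs each of which can produce an output that none of the others can.

We first show that the product rule and the union bound, imposed at all block lengths, force the one-letter uncertainty function to be a maximum of measures. We deduce that a distinguishable codebook of length $n$ has at most $2\nu^{2n-1}$ words, with no further condition on the channel. For measures the bound improves to $2\nu^n$, and the rate $\log\nu$ is approached on every channel if input letters may be discarded. Hitting probabilities of random sets exceed this asymptotic rate by at most $\log e$ bits.

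Our main result is that the general bound is tight. For every $n\geq2$ we construct channels with $\nu\to\infty$ that admit $\nu^{2n-1-o(1)}$ codewords of length $n$. For every $\eta>0$ we also obtain a fixed channel with asymptotic rate at least $(2-\eta)\log\nu$, even when the tolerance vanishes subexponentially. The uncertainty function is the normalized rank function of a family of vectors. On this channel, no measure has asymptotic rate above $\log\nu$. No function that obeys the union bound exceeds $\log\nu$ in a single use either.

Several ingredients come from elsewhere. The characterization uses the fact that covering numbers of Cartesian powers are governed by fractional covers~\cite{mp,lovasz}, and the duality between fractional subadditivity and maxima of measures~\cite{feige}. The upper bounds combine a standard second moment estimate with an optimality argument in the manner of Motzkin and Straus~\cite{ms}. The argument for measures is a hypergraph form of the comparison between upper fractional domination and irredundance, see~\cite{cfhj}. The construction uses a diagonal code across complementary graphs, as in Alon's work on the capacity of a union~\cite{alon}. Its rank function is the affine Hilbert function, see~\cite{niewang}.

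\section{Uncertain Channels}
We recall the setting of~\cite[Section VII]{rf}. The alphabets $\X$ and $\Y$ are finite, logarithms are to base two, and $[s]=\{1,\ldots,s\}$. A stationary memoryless uncertain channel assigns a nonempty noise set $N(x)\subseteq\Y$ to each $x\in\X$. The noise set of a word $a\in\X^n$ is
\begin{equation}
S_N(a)=N(a(1))\times\cdots\times N(a(n)).
\end{equation}

\begin{definition}{Uncertainty function.}\label{def:m}\\
An uncertainty function $m$ is defined on the subsets of $\Y^n$ for every $n\geq1$. It is monotone under inclusion, it is zero on the empty set and positive on all other sets, and $m(\Y^n)=1$.
\end{definition}

\begin{assumption}(Product rule).\label{as:prod}
For all $n$ and $S_1,\ldots,S_n\subseteq\Y$, we have $m(S_1\times\cdots\times S_n)=\prod_i m(S_i)$.
\end{assumption}

\begin{assumption}(Union bound).\label{as:union}
For all $n$ and $S,T\subseteq\Y^n$, we have $m(S\cup T)\leq m(S)+m(T)$.
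\end{assumption}

The union bound is required at every block length, which is how it is used in~\cite[Theorem 11]{rf}. Let $V_N$ be a set $N(x)$ of least uncertainty, and let $v=m(V_N)$.

\begin{definition}{Distinguishable codebook.}\label{def:code}\\
Let $0\leq\delta_n<m(V_N^n)$. A codebook $\mathcal{X}_n\subseteq\X^n$ is $(N,\delta_n)$-distinguishable if all distinct $a,b\in\mathcal{X}_n$ satisfy
\begin{equation}
m(S_N(a)\cap S_N(b))\leq\delta_n/|\mathcal{X}_n|.
\end{equation}
We write $M_n$ for the largest size of such a codebook.
\end{definition}

This range of $\delta_n$ is part of the definition in~\cite{rf}, and we keep it throughout. The larger values that are also considered for $n>1$ in~\cite[Theorems 13 and 14]{rf} are not treated here. The rates are $R_{\delta_n}=n^{-1}\log M_n$, and the two capacities are
\begin{equation}
C_N(\{\delta_n\})_*=\inf_n R_{\delta_n},\quad
C_N(\{\delta_n\})^*=\sup_n R_{\delta_n}.
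\end{equation}
We call $\limsup_n R_{\delta_n}$ the asymptotic rate.

To compare different uncertainty functions, we use the relative tolerance and the relative overlap
\begin{equation}
\theta_n=\frac{\delta_n}{m(V_N^n)}\in[0,1),\quad
k(x,x')=\frac{m(N(x)\cap N(x'))}{v}.
\end{equation}
Under Assumption~\ref{as:prod}, a codebook is distinguishable exactly when its distinct words satisfy
\begin{equation}\label{eq:code}
\prod_{i=1}^n k(a(i),b(i))\leq\theta_n/|\mathcal{X}_n|.
\end{equation}

\begin{definition}{Induced matching number.}\\
Pairs $(x_1,y_1),\ldots,(x_s,y_s)$ form an induced matching if $y_j\in N(x_i)$ holds exactly when $i=j$. The largest such $s$ is denoted by $\nu$.
\end{definition}

The number $\nu$ refers to a single use of the channel and does not involve $m$.

\section{Structure of Uncertainty Functions}
The union bound concerns covers by whole sets. The next theorem shows that the product rule extends it to fractional covers.

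\begin{theorem}\label{thm:structure}
Let $m$ satisfy Definition~\ref{def:m} for $n=1$. The following are equivalent.
\begin{enumerate}
\item The function $m$ extends to all block lengths so that Assumptions~\ref{as:prod} and~\ref{as:union} hold.
\item For every nonempty $A\subseteq\Y$ there is a measure $\mu_A$, concentrated on $A$, with $\mu_A(A)=m(A)$ and $\mu_A(S)\leq m(S)$ for all $S\subseteq\Y$.
\item The function $m$ is the maximum of finitely many measures on $\Y$.
\end{enumerate}
\end{theorem}
\begin{proof}
If 2) holds, then $m=\max_A\mu_A$, which gives 3). If $m=\max_j\mu_j$, then
\begin{equation}
m(S)=\max_{j_1,\ldots,j_n}(\mu_{j_1}\times\cdots\times\mu_{j_n})(S),\quad S\subseteq\Y^n,
\end{equation}
is an extension as in 1).

It remains to derive 2) from 1). Let $\tau>0$ be the largest mass of a measure $\mu$ on $A$ with $\mu(S)\leq m(S)$ for all $S\subseteq A$. By monotonicity, it suffices to show $\tau\geq m(A)$. Linear programming duality gives weights $w_S\geq0$, for $S\subseteq A$, such that
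\begin{equation}
\sum_S w_S\,m(S)=\tau,\qquad \sum_{S\ni y}w_S\geq1\ \mbox{ for all }y\in A.
\end{equation}
Let $K=n\ln|A|+2$. Select each box $S_1\times\cdots\times S_n$ independently with probability $\min\{1,K\prod_i w_{S_i}\}$. A given point of $A^n$ is left uncovered with probability at most $e^{-K}$. Hence the selected boxes cover $A^n$ with probability at least $1-e^{-2}$.

By Assumption~\ref{as:prod}, the sum of their uncertainties has expectation at most $K\tau^n$. It is therefore at most $2K\tau^n$ with probability at least $1/2$. Some selection has both properties, and Assumption~\ref{as:union} yields
\begin{equation}
m(A)^n=m(A^n)\leq2(n\ln|A|+2)\tau^n.
\end{equation}
Taking $n$th roots and letting $n\to\infty$ completes the proof.
\end{proof}

Under the two assumptions, we can thus attach to each input $z$ the probability distribution $W_z=\mu_{N(z)}/m(N(z))$ on $N(z)$. For all $S\subseteq\Y$ it satisfies
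\begin{equation}\label{eq:W}
W_z(S)\leq m(S\cap N(z))/v.
\end{equation}

We distinguish three classes of uncertainty functions. We call $m$ a \emph{measure} if it is additive on $\Y$. We call it a \emph{coverage function} if, for some random nonempty set $E\subseteq\Y$, we have $m(S)=\Pr(E\cap S\neq\emptyset)$ for all $S\subseteq\Y$. Measures are the coverage functions for which $E$ is a single point. The choice $E=\Y$ gives zero-error coding.

For the third class, let $\phi(y)$, $y\in\Y$, be nonzero vectors that span a space of dimension $h$ over some field. The associated \emph{rank function} is
\begin{equation}\label{eq:rank}
m(S)=h^{-n}\dim\operatorname{span}\Big\{\bigotimes_{i=1}^n\phi(y(i)):y\in S\Big\}
\end{equation}
for $S\subseteq\Y^n$. Dimension is multiplicative under tensor products and subadditive under sums of subspaces, so both assumptions hold. See~\cite{berczi} for products of rank and coverage functions in general.

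\section{Single-Letter Bounds}
\subsection{Upper bounds}
Assumptions~\ref{as:prod} and~\ref{as:union} are in force in this subsection. The first lemma connects the overlaps to induced matchings. Let $\bar k=\min\{k,1\}$.

\begin{lemma}\label{lem:heavy}
For every probability distribution $P$ on $\X$, we have:
\begin{enumerate}
\item Some $z$ with $P(z)>0$ satisfies
\begin{equation}\label{eq:heavy}
\sum_xP(x)W_z(N(x))\geq1/\nu.
\end{equation}
\item $\sum_{x,x'}P(x)P(x')\bar k(x,x')\geq1/\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi(y)=P(\{x:y\in N(x)\})$, and call $y$ light if $\varphi(y)<1/\nu$. Suppose that every $N(z)$ with $P(z)>0$ contains a light point. Choose an inclusion-minimal set $T$ of light points that meets all these noise sets. By minimality, for each $y\in T$ there is an $x$ with $N(x)\cap T=\{y\}$. These pairs form an induced matching, so $|T|\leq\nu$. Then $1\leq\sum_{y\in T}\varphi(y)<1$, a contradiction.

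Hence some $N(z)$ with $P(z)>0$ has no light point. The left side of \eqref{eq:heavy} equals $\sum_yW_z(\{y\})\varphi(y)$, and part 1) follows.

For part 2), we may assume that $P$ minimizes the quadratic form. The sum $\sum_xP(x)\bar k(z,x)$ is then the same for all $z$ with $P(z)>0$, since otherwise a small transfer of mass would decrease the form. This common value equals the minimum. By \eqref{eq:W} we have $\bar k(z,x)\geq W_z(N(x))$, so part 1) bounds it below by $1/\nu$.
\end{proof}

The matrix $k$ need not be positive semidefinite, and part 2) does not extend multiplicatively to words. We therefore compare $k$ with a matrix of inner products.

\begin{definition}{$(\Lambda,c)$-representation.}\\
A $(\Lambda,c)$-representation consists of a measure $\lambda$ of total mass at most $\Lambda$ on a finite set $\Omega$, and functions $f_x:\Omega\to[0,1]$, such that for all $x,x'\in\X$
\begin{equation}\label{eq:rep}
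\int f_x\,d\lambda=1,\qquad\int f_xf_{x'}\,d\lambda\leq c\,k(x,x').
\end{equation}
\end{definition}

\begin{lemma}\label{lem:count}
If a $(\Lambda,c)$-representation exists, then
\begin{equation}
M_n\leq\nu\Lambda^{n-1}(1+\theta_nc^{n-1}).
\end{equation}
\end{lemma}
\begin{proof}
Consider a distinguishable codebook of size $M$. For each codeword $a$, define $F_a(\omega)=\prod_{i=2}^nf_{a(i)}(\omega_i)$ on $\Omega^{n-1}$. Integrating with respect to the product measure, we have
\begin{equation}
\begin{split}
\frac{M^2}{\nu\Lambda^{n-1}}
&\stackrel{(a)}{\leq}\frac1\nu\int\Big(\sum_aF_a\Big)^2\\
&\stackrel{(b)}{\leq}\sum_{a,b}\bar k(a(1),b(1))\int F_aF_b\\
&\stackrel{(c)}{\leq}M+M(M-1)c^{n-1}\frac{\theta_n}{M}.
\end{split}
\end{equation}
Here $(a)$ follows from the Cauchy--Schwarz inequality and $\int F_a=1$. Step $(b)$ is part 2) of Lemma~\ref{lem:heavy}, applied at each $\omega$ with $P(x)$ proportional to $\sum_{a:a(1)=x}F_a(\omega)$. Step $(c)$ uses $F_a\leq1$ for the diagonal terms, and \eqref{eq:rep} and \eqref{eq:code} for the others. Dividing by $M$ gives the result.
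\end{proof}

\begin{lemma}\label{lem:rep}
The following representations exist.
\begin{enumerate}
\item A $(\nu,\nu)$-representation, for every $m$.
\item A $(\nu,1)$-representation, if $m$ is a measure.
\item An $(e\nu,1)$-representation, if $m$ is a coverage function.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first two parts we find a measure $\lambda$ on $\Omega=\Y$ such that, for all $x$ and $S$,
\begin{equation}\label{eq:lambda}
\lambda(\Y)\leq\nu,\quad\lambda(N(x))\geq1,\quad\lambda(S)\leq c\,m(S)/v.
\end{equation}
The functions $f_x=\mathbf{1}_{N(x)}/\lambda(N(x))$ then satisfy \eqref{eq:rep}.

For part 1), the minimax theorem and \eqref{eq:heavy} give a distribution $\pi$ on $\X$ with $\sum_z\pi(z)W_z(N(x))\geq1/\nu$ for all $x$. By \eqref{eq:W}, the measure $\lambda=\nu\sum_z\pi(z)W_z$ satisfies \eqref{eq:lambda} with $c=\nu$.

For part 2), minimize $\lambda(\Y)$ over the measures $\lambda\leq m/v$ with $\lambda(N(x))\geq1$ for all $x$. The measure $m/v$ is feasible. At a minimizer, every point of the support lies in a noise set of mass exactly one, since otherwise its mass could be reduced. Choose an inclusion-minimal family of such noise sets that covers the support. Each member contains a point that belongs to no other member. The family thus has at most $\nu$ members, and $\lambda(\Y)\leq\nu$.

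Part 3) is proved in Appendix~\ref{app:coverage}.
\end{proof}

\begin{theorem}\label{thm:upper}
Consider a finite channel and an uncertainty function satisfying Assumptions~\ref{as:prod} and~\ref{as:union}. For all relative tolerances $\theta_n\in[0,1)$, we have $M_1\leq\nu$ and
\begin{equation}\label{eq:upper}
M_n\leq\nu^n+\theta_n\nu^{2n-1}.
\end{equation}
If $m$ is a measure, then $M_n\leq(1+\theta_n)\nu^n$. If $m$ is a coverage function, then $M_n\leq(1+\theta_n)(e\nu)^n$.
\end{theorem}
\begin{proof}
Let $x$ belong to a distinguishable codebook of length one. By the union bound, the part of $N(x)$ shared with other codewords has uncertainty at most $\delta_1<m(N(x))$. Hence $N(x)$ contains a point that is not shared, and $M_1\leq\nu$. The other bounds follow from Lemmas~\ref{lem:count} and~\ref{lem:rep}.
\end{proof}

\begin{corollary}\label{cor:upper}
Under the hypotheses of Theorem~\ref{thm:upper},
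\begin{equation}
C_N(\{\delta_n\})_*\leq\log\nu,\qquad C_N(\{\delta_n\})^*\leq2\log\nu.
\end{equation}
\end{corollary}
\begin{proof}
The first bound follows from $M_1\leq\nu$. The right side of \eqref{eq:upper} is at most $\nu^{2n}$ if $\nu\geq2$, and is less than two if $\nu=1$.
\end{proof}

\subsection{The best measure}
A single input whose noise set lies inside all the others forces $M_n=1$, even if that input is never sent. In optimizing over measures, we therefore allow the channel to be restricted to a subset of $\X$. The set $V_N$ is then computed on that subset. Such a restriction cannot increase $\nu$.

\begin{theorem}\label{thm:measure}
Fix a finite channel, and relative tolerances with $\theta^n\leq\theta_n<1$ for some $\theta>0$. Then
\begin{equation}
\sup\,\inf_nR_{\delta_n}=\sup\,\limsup_{n\to\infty}R_{\delta_n}=\log\nu,
\end{equation}
where the suprema are over all nonempty input subalphabets and all positive probability measures on $\Y$, extended to $\Y^n$ as product measures.
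\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, take an induced matching of size $\nu$ and keep only its inputs. Choose a positive measure close to the uniform distribution on its outputs. For any $\xi\in(0,1)$, we can ensure in this way that $k(x,x)\leq2$, and that $k(x,x')\leq\xi$ for $x\neq x'$.

Fix $\beta\in(0,1/2)$, and let $H_2$ be the binary entropy. For every $n$, a Hamming ball of radius $\beta n$ contains at most $2^{nH_2(\beta)}\nu^{\beta n}$ words. Greedy selection gives a codebook with pairwise distances greater than $\beta n$ and rate at least $(1-\beta)\log\nu-H_2(\beta)$.

Choose $\xi$ so that $2\xi^\beta\leq\theta/\nu$. The left side of \eqref{eq:code} is then at most $(2\xi^\beta)^n\leq\theta_n/\nu^n$, so the codebook is distinguishable. The measure does not depend on $n$. Letting $\beta\to0$ completes the proof.
\end{proof}

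\section{Channels That Match the General Bound}
We now show that the term $\theta_n\nu^{2n-1}$ in \eqref{eq:upper} is needed. In the construction $v=1$, so that $\theta_n=\delta_n$.

\begin{theorem}\label{thm:lower}
Let $t\geq2$ be an integer and let $0<\eta<1$. There are finite channels with arbitrarily large $\nu$, each equipped with a rank function for which $v=1$, such that for all tolerances in $[0,1)$ we have:
\begin{enumerate}
\item $M_t\geq\lfloor\delta_t\,\nu^{2t-1-\eta}\rfloor$.
\item $M_n\geq\lfloor\delta_n\,\nu^{2n(1-1/t)^3}\rfloor$ for every $n\geq t^2$.
\end{enumerate}
\end{theorem}

The idea is to give each noise set two parts. The first is a grid, which has full rank. The second consists of pieces of a hypersurface, placed inside the grids of other inputs. These pieces prevent large induced matchings. Yet most pairs of noise sets meet only within the intersection of two hypersurfaces, whose relative rank is at most about $\nu^{-2}$.

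\subsection{Construction}
Choose $\gamma>0$ so small that
\begin{equation}\label{eq:gamma}
(1-2\gamma)(2t-1)\geq(1+3\gamma)(2t-1-\eta).
\end{equation}
Let $d=\lceil6t^2/\gamma\rceil$ and $r=2\lceil4d/\gamma\rceil$. Let $q$ be a prime, sufficiently large in terms of $t$ and $\gamma$, and set
\begin{equation}
\begin{aligned}
D&=\lfloor q^{1-\gamma}\rfloor,&L&=q^{3t^2},\\
s_0&=\lceil q^{1+\gamma}\rceil,&s_1&=\lceil q^{1+2\gamma}\rceil.
\end{aligned}
\end{equation}
The field $\F_q$ contains at least $q^{\gamma/2}$ disjoint sets of size $D+1$. Their $d$-fold products give at least $L$ disjoint grids in $\F_q^d$. Fix $L$ of them, $B_1,\ldots,B_L$, and let $B$ be their union.

For each $x\in[L]$, let $g_x$ be a polynomial over $\F_q$ in $d-1$ variables, of total degree at most $r$. Its graph is
\begin{equation}
\Gamma_x=\{u\in\F_q^d:u_d=g_x(u_1,\ldots,u_{d-1})\}.
\end{equation}
Give each pair of distinct elements $x,z\in[L]$ a color $\chi(x,z)=\chi(z,x)\in[t]$. For $i\in[t]$, define
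\begin{equation}\label{eq:Ni}
N_i(x)=B_x\cup\bigcup_{z\neq x:\ \chi(x,z)=i}(B_z\cap\Gamma_x).
\end{equation}
The channel has $\X=[t]\times[L]$, $\Y=[t]\times B$, and
\begin{equation}
N(i,x)=\{i\}\times N_i(x).
\end{equation}
The polynomials and the colors are chosen according to the next lemma.

\begin{lemma}\label{lem:random}
For all sufficiently large $q$, there is a choice of $\{g_x\}$ and $\chi$ such that:
\begin{enumerate}
\item The polynomials $g_x$ are distinct.
\item Every set of $s_0$ points of $\F_q^d$ is disjoint from $\Gamma_x$ for fewer than $s_0$ values of $x$.
\item If $U\subseteq B$ has $s_1$ points, with at most $2s_0$ in each grid, then for every color $i$ the set $U$ is disjoint from $N_i(x)$ for fewer than $s_1$ values of $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:random}.
\end{proof}

For $u\in\F_q^d$, let $\phi(u)$ list the values at $u$ of all monomials of total degree at most $D$. This is a nonzero vector of length $h=\binom{D+d}{d}$. For $S\subseteq\F_q^d$, put
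\begin{equation}
\rho(S)=h^{-1}\dim\operatorname{span}\{\phi(u):u\in S\}.
\end{equation}

\begin{lemma}\label{lem:rank}
Let $\kappa=rd/D$. If $D\geq2r$ and $g_x\neq g_{x'}$, then
\begin{equation}
\rho(B_x)=1,\quad\rho(\Gamma_x)\leq\kappa,\quad\rho(\Gamma_x\cap\Gamma_{x'})\leq\kappa^2.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rank}.
\end{proof}

We assign the vector $\phi(u)$ to the output $(i,u)$, and let $m$ be the rank function \eqref{eq:rank}. Every noise set contains a whole grid, so every noise set has uncertainty one.

\subsection{Proof of Theorem~\ref{thm:lower}}
The proof has three steps. We bound $\nu$, then the overlaps, and then we build the codebooks.

\emph{Step 1.} Consider an induced matching whose pairs all have first coordinate $i$. Suppose that $2s_0$ of its outputs lie in one grid $B_z$. None of the corresponding inputs $x$ equals $z$, because $N_i(z)$ contains all of $B_z$. By \eqref{eq:Ni}, each of them has $\chi(x,z)=i$, and hence $N_i(x)\cap B_z=\Gamma_x\cap B_z$. The first $s_0$ of these outputs are then missed by $\Gamma_x$ for each of the last $s_0$ inputs. This contradicts part 2) of Lemma~\ref{lem:random}.

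Thus every grid holds fewer than $2s_0$ outputs of the matching. If the matching had $2s_1$ pairs, its first $s_1$ outputs and its last $s_1$ inputs would contradict part 3) of the same lemma. Summing over the $t$ colors, we obtain
\begin{equation}\label{eq:nu}
\nu\leq2ts_1\leq q^{1+3\gamma}.
\end{equation}

\emph{Step 2.} Let $x\neq x'$ and $u\in N_i(x)\cap N_i(x')$. If $u\notin B_x\cup B_{x'}$, then $u\in\Gamma_x\cap\Gamma_{x'}$. If $u\in B_x\cup B_{x'}$, then $\chi(x,x')=i$ and $u\in\Gamma_x\cup\Gamma_{x'}$. Lemma~\ref{lem:rank} gives
\begin{equation}
k((i,x),(i,x'))\leq
\begin{cases}
2\kappa&\mbox{if }\chi(x,x')=i,\\
\kappa^2&\mbox{otherwise.}
\end{cases}
\end{equation}
Consider the $L$ words
\begin{equation}
a_x=((1,x),(2,x),\ldots,(t,x)),\quad x\in[L],
\end{equation}
and let $Q=q^{(1-2\gamma)(2t-1)}$. Each pair $x\neq x'$ has exactly one color. For large $q$, it follows that
\begin{equation}\label{eq:overlap}
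m(S_N(a_x)\cap S_N(a_{x'}))\leq2\kappa^{2t-1}\leq1/Q.
\end{equation}
By \eqref{eq:gamma} and \eqref{eq:nu}, we also have
\begin{equation}\label{eq:Q}
\nu^{2t-2}\leq\nu^{2t-1-\eta}\leq Q\leq q^{2t}\leq L.
\end{equation}

\emph{Step 3.} By \eqref{eq:overlap}, any nonempty set of at most $\delta_tQ$ words $a_x$ is distinguishable. Together with \eqref{eq:Q}, this proves part 1). Taking $\delta_t=1/2$ and applying Theorem~\ref{thm:upper} gives $\lfloor Q/2\rfloor\leq2\nu^{2t-1}$. Hence $\nu\to\infty$ as $q\to\infty$.

For part 2), let $n\geq t^2$ and $\ell=\lfloor n/t\rfloor$, so that $\ell\geq(n/t)(1-1/t)$. A string in $[L]^\ell$ agrees in more than $\ell/t$ positions with at most $2^\ell L^{\ell-\ell/t}$ strings. Greedy selection therefore gives at least
\begin{equation}
(L^{1/t}/2)^\ell=(q^{3t}/2)^\ell\geq Q^\ell
\end{equation}
strings, any two of which differ in at least $\ell(1-1/t)$ positions.

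Replace each symbol $x$ by the word $a_x$, and pad to length $n$ with a fixed input. By \eqref{eq:overlap} and the product rule, any two of the resulting words have overlap at most $Q^{-\ell(1-1/t)}$. Keeping $\lfloor\delta_nQ^{\ell(1-1/t)}\rfloor$ of them and using \eqref{eq:Q}, we obtain
\begin{equation}
M_n\geq\lfloor\delta_nQ^{\ell(1-1/t)}\rfloor\geq\lfloor\delta_n\nu^{2n(1-1/t)^3}\rfloor.
\end{equation}
This completes the proof. \hfill$\square$

\begin{corollary}\label{cor:sep}
For every $\eta>0$ there are a finite channel with $\nu\geq2$ and a rank function with $v=1$ such that, whenever $\delta_n<1$ and $\delta_n=2^{-o(n)}$,
\begin{equation}
C_N(\{\delta_n\})^*\geq\liminf_{n\to\infty}R_{\delta_n}\geq(2-\eta)\log\nu.
\end{equation}
On the same channel, every product measure has asymptotic rate at most $\log\nu$, for every input subalphabet and all tolerances allowed by Definition~\ref{def:code}.
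\end{corollary}
\begin{proof}
Apply part 2) of Theorem~\ref{thm:lower} with $t\geq6/\eta$, so that $2(1-1/t)^3\geq2-\eta$. The statement on measures follows from Theorem~\ref{thm:upper}.
\end{proof}

Table~\ref{tab} collects the results for the different classes.

\begin{table}[t]
\centering
\caption{Asymptotic rates under Assumptions 1 and 2}\label{tab}
\begin{tabular}{lll}
\hline\hline
Class&Upper bound&Tightness\\
\hline
Measures&$\log\nu$&every channel$^\dagger$\\
Coverage functions&$\log\nu+\log e$&within $\log e$, every channel$^\dagger$\\
Rank functions&$2\log\nu$&factor $2$ is optimal\\
All functions&$2\log\nu$&factor $2$ is optimal\\
\hline\hline
\multicolumn{3}{l}{$^\dagger$As a supremum over the class and over input subalphabets.}
\end{tabular}
\end{table}

\section{Examples}
The following examples show that, if either assumption is removed, no function of $\nu$ bounds $C_N(\{\delta_n\})^*$.

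\begin{example}
Let $\X=\Y=[K]$ with $K\geq3$, and let $N(x)=[K]\setminus\{x\}$. Each output is missing from only one noise set, so $\nu=2$. The zero-error capacity is zero. By Theorem~\ref{thm:measure}, the best asymptotic rate with measures is one bit. By Corollary~\ref{cor:upper}, no function satisfying both assumptions gives more than two bits.

Now let $m(S)=(|S|/K^n)^p$ for $S\subseteq\Y^n$. The exponent $p=3$ is used in~\cite[Examples 4 and 5]{rf}. This function obeys the product rule, but for $p>1$ it violates the union bound. For $x\neq x'$ we have
\begin{equation}
k(x,x')=\Big(\frac{K-2}{K-1}\Big)^p.
\end{equation}
For any fixed $\theta_1>0$, taking $p$ large gives $M_1=K$.
\end{example}

\begin{example}
Let $\X=\Y=\{0,1,\ldots,K\}$, with $N(0)=\{0\}$ and $N(x)=[x]$ for $x\geq1$. The sets $[x]$ are nested, so $\nu=2$. Let $m$ be a positive probability measure on each $\Y^n$, so that the union bound holds. On $\Y$, give the point $0$ strictly the least mass, so that $V_N=\{0\}$.

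On $\Y^2$, give mass $(1-\xi)/(K+1)$ to $(0,0)$ and to each point $(x,K+1-x)$ with $x\in[K]$. Spread the remaining mass $\xi$ over the other points. Take the $K$ codewords $(x,K+1-x)$. The noise set of each contains exactly one of the $K+1$ distinguished points, namely the codeword itself. Every pairwise overlap is therefore at most $\xi$, while $m(V_N^2)=(1-\xi)/(K+1)$. For any fixed $\theta_2>0$, taking $\xi$ small gives $M_2\geq K$.
\end{example}

\subsection{Discussion}
The advantage of non-additive functions depends on how quickly the tolerance decreases. If $\theta_n=2^{-n\alpha}$ with $\alpha>0$, then \eqref{eq:upper} gives
\begin{equation}
\limsup_{n\to\infty}R_{\delta_n}\leq\max\{\log\nu,\ 2\log\nu-\alpha\}.
\end{equation}
Theorem~\ref{thm:measure} approaches the first term on every channel. The channels of Corollary~\ref{cor:sep} come within $\eta\log\nu$ of the second. For $\alpha\geq\log\nu$, no function satisfying the two assumptions improves on the supremum over measures.

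The advantage also requires block coding. It does not appear in $C_N(\{\delta_n\})_*$, because the infimum in that capacity includes $n=1$.

\section{Conclusion}
For finite stationary memoryless channels, the product rule and the union bound of~\cite{rf} imply a single-letter capacity bound that holds for all uncertainty functions at once. The two rules force the uncertainty function to be a maximum of measures. Nevertheless, such a maximum can support almost twice the asymptotic rate of any single measure, and two is the exact limit.

Some questions remain open. Our channels are obtained by a random choice and have very large alphabets, and it would be useful to have a small explicit channel on which the asymptotic rate exceeds $\log\nu$. We do not know whether the term $\log e$ is needed for coverage functions. Finally, we have found the extremal ratio between the best rate and $\log\nu$, but not the best rate of each individual channel.

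\begin{thebibliography}{99}
\bibitem{shannon} C. E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, 1956.
\bibitem{kolmogorov} A. N. Kolmogorov and V. M. Tikhomirov, ``$\epsilon$-entropy and $\epsilon$-capacity of sets in function spaces,'' \emph{Uspekhi Mat. Nauk}, vol.~14, 1959.
\bibitem{nair} G. N. Nair, ``A nonstochastic information theory for communication and state estimation,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.
\bibitem{lim} T. J. Lim and M. Franceschetti, ``Information without rolling dice,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{rf} A. Rangi and M. Franceschetti, ``Non-stochastic information theory,'' arXiv:1904.11632.
\bibitem{farokhi} F. Farokhi and G. Nair, ``Non-stochastic private function evaluation,'' arXiv:2010.09968.
\bibitem{li} C. T. Li, ``A non-probabilistic game-theoretic information theory which subsumes probabilistic channel coding,'' arXiv:2604.10868.
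\bibitem{dalai2} M. Dalai, ``Elias bound for general distances and stable sets in edge-weighted graphs,'' arXiv:1406.1308.
\bibitem{dalai1} M. Dalai, ``Lower bounds on the probability of error for classical and classical-quantum channels,'' arXiv:1201.5411.
\bibitem{acz} R. Ahlswede, N. Cai, and Z. Zhang, ``Erasure, list, and detection zero-error capacities for low noise and a relation to identification,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{bls} C. Bunte, A. Lapidoth, and A. Samorodnitsky, ``The zero-undetected-error capacity approaches the Sperner capacity,'' arXiv:1309.4930.
\bibitem{mp} R. J. McEliece and E. C. Posner, ``Hide and seek, data storage, and entropy,'' \emph{Ann. Math. Statist.}, vol.~42, 1971.
\bibitem{lovasz} L. Lov\'asz, ``On the ratio of optimal integral and fractional covers,'' \emph{Discrete Math.}, vol.~13, 1975.
\bibitem{feige} U. Feige, ``On maximizing welfare when utility functions are subadditive,'' \emph{SIAM J. Comput.}, vol.~39, 2009.
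\bibitem{ms} T. S. Motzkin and E. G. Straus, ``Maxima for graphs and a new proof of a theorem of Tur\'an,'' \emph{Canad. J. Math.}, vol.~17, 1965.
\bibitem{cfhj} G. A. Cheston, G. Fricke, S. T. Hedetniemi, and D. P. Jacobs, ``On the computational complexity of upper fractional domination,'' \emph{Discrete Appl. Math.}, vol.~27, 1990.
\bibitem{alon} N. Alon, ``The Shannon capacity of a union,'' \emph{Combinatorica}, vol.~18, 1998.
\bibitem{niewang} Z. Nie and A. Y. Wang, ``Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry,'' arXiv:1402.3018.
\bibitem{berczi} K. B\'erczi, B. Geh\'er, A. Imolay, L. Lov\'asz, B. Maga, and T. Schwarcz, ``Matroid products via submodular coupling,'' arXiv:2411.02197.
\end{thebibliography}

\appendix
\subsection{Proof of Part 3) of Lemma~\ref{lem:rep}}\label{app:coverage}
\begin{proof}
For weights $b_G\geq0$ indexed by the nonempty sets $G\subseteq\Y$, let
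\begin{equation}
m_b(S)=\sum_{G:G\cap S\neq\emptyset}b_G,\qquad\Lambda(b)=\sum_Gb_G|G|.
\end{equation}
Minimize $\Lambda(b)$ subject to $m_b\leq m/v$ and $m_b(N(x))\geq1$ for all $x$. The feasible set is compact. It is nonempty because $m/v$ has the form $m_b$.

We first show that a minimizer has $\Lambda(b)\leq e\nu$. Let $\Omega$ be the set of pairs $(G,y)$ with $b_G>0$ and $y\in G$. For such a pair, move a small weight from $G$ to $G\setminus\{y\}$, discarding it if that set is empty. This decreases $\Lambda(b)$ and does not increase $m_b$. It changes $m_b(N(x))$ only if $N(x)\cap G=\{y\}$. By minimality, there is therefore an input $x=x(G,y)$ with
\begin{equation}\label{eq:tight}
N(x)\cap G=\{y\},\qquad m_b(N(x))=1.
\end{equation}

Let $Z_G$ be independent Poisson variables with means $b_G$. Call $(G,y)$ good if $Z_G=1$, and $Z_{G'}=0$ for every other $G'$ that meets $N(x(G,y))$. By \eqref{eq:tight}, this has probability $b_G/e$.

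If $(G,y)$ and $(G',y')$ are distinct good pairs, then $y'\notin N(x(G,y))$. For $G'=G$ this follows from \eqref{eq:tight}, and for $G'\neq G$ it follows from $Z_{G'}=1$. The good pairs thus give an induced matching. Taking the expectation of their number yields $\Lambda(b)/e\leq\nu$.

We now build the representation. Give $(G,y)\in\Omega$ the mass $b_G$, so that $\lambda(\Omega)=\Lambda(b)$. Fix an ordering of $\Y$. Let $A_x$ consist of the pairs $(G,y)$ in which $y$ is the first element of $G\cap N(x)$. Then $\lambda(A_x)=m_b(N(x))\geq1$, and
\begin{equation}
\lambda(A_x\cap A_{x'})\leq m_b(N(x)\cap N(x'))\leq k(x,x').
\end{equation}
The functions $f_x=\mathbf{1}_{A_x}/\lambda(A_x)$ satisfy \eqref{eq:rep} with $c=1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:random}}\label{app:random}
\begin{proof}
Choose all coefficients of the polynomials, and the colors of all unordered pairs, independently and uniformly. We first show that for every fixed $U\subseteq\F_q^d$ with $|U|\geq s_0$,
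\begin{equation}\label{eq:miss}
\Pr(\Gamma_x\cap U=\emptyset)\leq q^{-3d}.
\end{equation}

Given $r$ distinct points of $\F_q^{d-1}$, a product of $r-1$ affine functions can be chosen to vanish at all of them except any prescribed one. Evaluation at these points is therefore a surjective linear map. It follows that the values of $g_x$ are uniform and $r$-wise independent.

Write $Z=|\Gamma_x\cap U|=\sum_wI_w$, where $w\in\F_q^{d-1}$ and $I_w$ indicates that $(w,g_x(w))\in U$. Let $p_w=\mathbb{E}I_w$ and $\sigma=\sum_wp_w=|U|/q\geq q^\gamma$. Expand $\mathbb{E}(Z-\sigma)^r$ in the variables $I_w-p_w$, and group the terms by the partition of $[r]$ into classes of equal indices. A partition with a singleton class contributes zero. Any other partition has at most $r/2$ classes. It contributes at most $\sigma^{r/2}$, since $|\mathbb{E}(I_w-p_w)^j|\leq p_w$ for $j\geq2$. There are at most $r^r$ partitions and $r$ is even, so
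\begin{equation}
\Pr(Z=0)\leq\frac{\mathbb{E}(Z-\sigma)^r}{\sigma^r}\leq r^r\sigma^{-r/2}\leq r^rq^{-4d}.
\end{equation}
This proves \eqref{eq:miss} for large $q$.

We now bound the probability that each part fails, using $L\leq q^d$. Two given polynomials coincide with probability at most $q^{-r}\leq q^{-3d}$. Hence part 1) fails with probability at most $q^{-d}$.

For part 2), there are at most $q^{2ds_0}$ ways to choose $s_0$ points and $s_0$ values of $x$. By \eqref{eq:miss} and independence, each choice violates the statement with probability at most $q^{-3ds_0}$. Hence part 2) fails with probability at most $q^{-ds_0}$.

For part 3), fix a color $i$, a set $U$ as in the statement, and a set $A\subseteq[L]$ of size $s_1$. Let $T=\{z:B_z\cap U\neq\emptyset\}$. If some $x\in A$ lies in $T$, then $N_i(x)$ meets $U$. We may thus assume $A\cap T=\emptyset$. For $x\in A$ we then have $N_i(x)\cap U=\Gamma_x\cap U_x$, where
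\begin{equation}
U_x=\bigcup_{z\in T:\ \chi(x,z)=i}(U\cap B_z).
\end{equation}
The size of $U_x$ has mean $s_1/t$, and is a sum of independent variables with values in $[0,2s_0]$. The Chernoff bound gives, for large $q$,
\begin{equation}
\Pr\Big(|U_x|<\frac{s_1}{2t}\Big)\leq\exp\Big(-\frac{s_1}{16ts_0}\Big)\leq q^{-3d}.
\end{equation}
We also have $s_1/(2t)\geq s_0$, and $g_x$ is independent of $U_x$. By \eqref{eq:miss}, the set $N_i(x)$ misses $U$ with probability at most $2q^{-3d}$.

This event depends only on $g_x$ and on the colors $\chi(x,z)$ with $z\in T$. Since $A\cap T=\emptyset$, the events for different $x\in A$ are independent. There are at most $tq^{2ds_1}$ choices of $(i,U,A)$, so part 3) fails with probability at most $t(2q^{-d})^{s_1}$.

For large $q$ the three failure probabilities sum to less than one, and the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rank}}\label{app:rank}
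\begin{proof}
Let $\mathcal{P}_j$ be the space of polynomials in $d$ variables of total degree at most $j$. Its dimension is $h_d(j)$, where $h_l(j)=\binom{j+l}{l}$. We use the identities
\begin{equation}\label{eq:pascal}
\begin{split}
h_l(j)-h_l(j-1)&=h_{l-1}(j),\\
h_{l-1}(D)/h_l(D)&=l/(D+l).
\end{split}
\end{equation}
The number $h\rho(S)$ is the codimension in $\mathcal{P}_D$ of the polynomials that vanish on $S$.

A polynomial of degree at most $D$ that vanishes on a grid of side $D+1$ is zero, by induction on the number of variables. Hence $\rho(B_x)=1$.

Let $p=u_d-g_x$ and $p'=u_d-g_{x'}$, and let $j,j'\in[r]$ be their degrees. The space $p\mathcal{P}_{D-j}$ vanishes on $\Gamma_x$. By \eqref{eq:pascal},
\begin{equation}
h\rho(\Gamma_x)\leq h_d(D)-h_d(D-j)\leq r\,h_{d-1}(D)\leq\kappa h.
\end{equation}

The polynomials $p$ and $p'$ are monic of degree one in $u_d$, so they are irreducible. Since they are distinct, they are coprime. Therefore
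\begin{equation}\label{eq:coprime}
p\mathcal{P}_{D-j}\cap p'\mathcal{P}_{D-j'}=pp'\mathcal{P}_{D-j-j'}.
\end{equation}
The sum of the two spaces on the left vanishes on $\Gamma_x\cap\Gamma_{x'}$. We obtain
\begin{equation}
\begin{split}
h\rho(\Gamma_x\cap\Gamma_{x'})
&\stackrel{(a)}{\leq}h_d(D)-h_d(D-j)\\
&\qquad-h_d(D-j')+h_d(D-j-j')\\
&\stackrel{(b)}{=}\sum_{i=0}^{j-1}\sum_{i'=0}^{j'-1}h_{d-2}(D-i-i')\\
&\leq r^2h_{d-2}(D)\stackrel{(c)}{\leq}\kappa^2h,
\end{split}
\end{equation}
where $(a)$ follows from \eqref{eq:coprime}, and $(b)$ and $(c)$ follow by applying the first and the second identity in \eqref{eq:pascal} twice, respectively.
\end{proof}

\end{document}
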